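# Noise-free one-bit average consensus of linear multi-agent systems: roots of unity and continued fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether controllable single-input linear agents can reach exact average consensus over one-bit links in the absence of the communication noise that existing algorithms use as a dither. Each state is compressed by a fixed linear function and compared with a common nonzero threshold, and the graph is connected. The target is the average initial state, propagated by a prescribed closed-loop matrix of spectral radius at least one. We prove that some protocol succeeds on an open set of initial states if and only if the spectral radius equals one and some eigenvalue on the unit circle is not a root of unity. No protocol has error $o(1/t)$ on a set of positive measure. When there is exactly one such pair of eigenvalues $e^{\pm2\pi\mathrm i\alpha}$, the attainable rates are characterized, within a regular class of rate functions, by the continued fraction denominators $q_k$ of $\alpha$. The error can be $O(1/t)$ if and only if $\ln q_k=O(k)$, which holds for almost every $\alpha$. For $0<\beta<1$, it can be $O(t^{-\beta})$ if and only if $\ln q_{k+1}=O(q_k^{1/\beta-1})$. Under jointly connected ergodic Markovian switching, the necessary conditions persist, and the same rates are achieved with probability arbitrarily close to one.

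**Index Terms:** average consensus, one-bit data rate, fixed threshold, controllable linear multi-agent systems, continued fractions, Markovian switching topologies

## I. Introduction

### A. Background and motivation

A comparator with a fixed threshold is among the simplest devices through which one agent can observe another. It needs no memory and no adjustable range. For this reason, the consensus of multi-agent systems (MASs) over such one-bit links has been studied extensively.

An, Wang, Zhao and Zhang [1] extended this theory to controllable linear agents of any order. A row vector compresses the state to a scalar, Gaussian noise is added, and the neighbors learn whether the sum exceeds a threshold. A local stabilization term places one closed-loop pole at $1$ and the others inside the unit circle. The mean square disagreement is then $O(1/t)$.

The noise is an essential part of this design, since it makes the frequency of the received ones depend smoothly on the sender's state. As its variance tends to zero, the estimation gain required in [1] tends to infinity. A high-order agent, however, has a resource that an integrator lacks. Its poles can be placed so that the compressed state keeps crossing the threshold after agreement has been reached. This suggests the following question: *which closed-loop dynamics can take the place of the noise, and how fast can the agents then agree?*

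### B. Related literature

Estimation-based consensus with binary-valued communications was developed for first-order agents by Zhao et al. [2] and Wang et al. [3]. The signal-comparison protocol described by Ke et al. [4] reaches the exact average by adding an artificial dither, and [4, Remark 3.4] explains why it can stall without one. All of [1]–[4] rely on noise.

Without noise, static uniform quantizers have been used to obtain approximate agreement, for example by Kashyap et al. [5] and by De Persis and Jayawardhana [6]. Li et al. [7] obtained exact exponential convergence with few bits, and Qiu et al. [8] did so for oscillators. Their encoders are dynamic: they subtract a prediction and magnify the remainder. With a fixed comparator, an agent can change its message only by moving its own state, and this movement is itself a consensus error.

For a single system, Delchamps [9] used the input to extract information from a quantized output, Koplon and Sontag [10] studied observability from signs, and Casini et al. [11] gave set-membership estimators for binary sensors. Cvetković and Daubechies [12] used a deterministic oscillation as the dither of a one-bit converter. To my knowledge, neither the solvability of exact consensus through noise-free fixed comparators nor its optimal rate has been determined.

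Three classical ideas are used below. They are signalling through the state [13], counting messages against the volume of initial states [14], and the nested-interval construction of points that avoid a lacunary sequence of grids [15], [16].

### C. Main contribution

We consider a linear compression, a common nonzero threshold and a closed-loop matrix of spectral radius at least one. The contributions are as follows.

- **Solvability.** Exact average consensus is attainable on an open set of initial states exactly when the spectral radius is one and some eigenvalue on the unit circle is not a root of unity. Jordan blocks are allowed. In particular, with the pole placement of [1], no protocol attains it without noise.

- **A speed limit.** Every protocol has error $o(1/t)$ only on a null set. If the spectral radius is one and some eigenvalue $e^{2\pi\mathrm i\alpha}$ satisfies $\ln q_k=O(k)$, an explicit algorithm has error $O(1/t)$ for bounded initial states whose average oscillation reaches the threshold. The squared error is then $O(1/t^2)$, compared with $O(1/t)$ in the noisy model of [1].

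- **The attainable rates.** Suppose that the spectral radius is one and that exactly one conjugate pair on the unit circle consists of non-roots of unity. We give a necessary and sufficient condition for each rate in a class containing all $t^{-\beta}$ with $0<\beta\le1$. For example, the best rate in this class is $1/t$ for $\alpha=(\sqrt5-1)/2$, but $\ln\ln t/(t\ln\ln\ln t)$ for $\alpha=e-2$.

- **Switching topologies.** The conditions are unchanged under jointly connected ergodic Markovian switching, where the algorithm succeeds with any prescribed probability less than one.

Section II formulates the problem, and Section III presents the algorithm. Section IV contains the main results, and Section V treats switching. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Basic concept

The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. Distance on the circle $\mathbb R/\mathbb Z$ is written $\operatorname{dist}$. The symbol $|\cdot|$ denotes the modulus of a number, the cardinality of a finite set, or the total length of a union of intervals. The letter $C$ denotes positive constants that may change from line to line.

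For an irrational $\alpha=[0;a_1,a_2,\ldots]$, let $p_k/q_k$ be its convergents, with $q_0=1$ and $q_1=a_1$. We call the $q_k$ the *denominators* of $\alpha$. The integers $p_k,q_k$ are coprime, and [17]
$$
q_{k+1}=a_{k+1}q_k+q_{k-1},\qquad q_{k+2}\ge2q_k,\qquad
\Big|\alpha-\frac{p_k}{q_k}\Big|<\frac1{q_kq_{k+1}}. \tag{1}
$$
By the Khinchin–Lévy theorem, $k^{-1}\ln q_k\to\pi^2/(12\ln2)$ for almost every $\alpha$.

### B. Graph theory

The agents $1,\ldots,N$, where $N\ge2$, are the vertices of an undirected graph $G$. The neighbor set of agent $i$ is $N_i$. When $G$ is connected, we fix a spanning tree rooted at agent $1$.

### C. Problem formulation

Consider the MAS
$$
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathbb R. \tag{2}
$$
At time $t$, agent $i$ receives from each $j\in N_i$ the bit
$$
s_j(t)=\mathbb 1_{\{K_2x_j(t)\le c\}}, \tag{3}
$$
where the constant row vector $K_2$ is to be designed. This is the model of [1] with equal thresholds and no noise.

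**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** The threshold $c$ is nonzero.

**Assumption 3.** The graph $G$ is connected.

A *protocol* specifies $u_i(t)$ as a Borel function of $t$, of $x_i(0)$, and of the bits received by agent $i$ up to time $t$. It may use unlimited memory and may depend on $A$, $B$, $K_2$, $c$ and $G$.

Agreement alone can be reached without communication by steering every agent to zero, so the limit must be specified. Fix a row vector $K_1$ and put
$$
A_1=A+BK_1,\qquad \bar x(0)=\frac1N\sum_{i=1}^Nx_i(0).
$$
The choice $K_1=0$ retains the open-loop motion.

**Definition 1.** The consensus error is
$$
\Delta(t)=\max_i\|x_i(t)-A_1^t\bar x(0)\|.
$$
Average consensus is *attainable* if, for some $K_2$ and some protocol, $\Delta(t)\to0$ for all initial states in a nonempty open subset of $\mathbb R^{nN}$.

If $\rho(A_1)<1$, the feedback $u_i=K_1x_i$ solves the problem. We therefore consider $\rho(A_1)\ge1$.

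**Definition 2.** A *rate function* is a function $\epsilon:[1,\infty)\to(0,1]$ such that $\epsilon(1)=1$, $t\epsilon(t)$ is nondecreasing, and $t^b\epsilon(t)$ is nonincreasing for some $b>0$. It is *attainable* if Definition 1 holds with $\Delta(t)=O(\epsilon(t))$. The implied constant may depend on the initial state.

*Problem:* Determine the matrices $A_1$ for which average consensus is attainable, and determine the attainable rate functions.

## III. Algorithm design

Suppose that $\rho(A_1)=1$ and that $A_1$ has an eigenvalue $\lambda=e^{2\pi\mathrm i\alpha}$ with $\alpha\in(0,1)$ irrational. Let $\ell\ne0$ be a complex row vector with $\ell A_1=\lambda\ell$, and take $K_2=\operatorname{Re}\ell$. Then $K_2\neq0$, so there is a real vector $v$ with $K_2v=1$. For every $\xi\in\mathbb R^n$,
$$
K_2A_1^t\xi=\operatorname{Re}\big(e^{2\pi\mathrm it\alpha}\ell\xi\big). \tag{4}
$$

The idea is that all agents follow a common estimate of the average motion. Occasionally a sample of (4) falls very close to the threshold. At such a time, a small displacement lets an agent choose its bit. These bits carry further digits of the initial states, which improve the common estimate.

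A *tolerance sequence* is a nonincreasing sequence $\epsilon_m\to0$, $m\ge0$, with $2^{-m}\le\epsilon_m\le1$. A rate function defines one by $\epsilon_m=\epsilon(2^m)$. Call the scale $m$ *active* if some denominator $q$ of $\alpha$ satisfies
$$
\frac1{2\epsilon_m}\le q\le2^m,
$$
and put
$$
S_m=\sum_{\substack{0\le j\le m\\ j\text{ active}}}2^j\epsilon_j .
$$
Every denominator $q$ makes the scale $\lceil\log_2q\rceil$ active. In particular, scale $0$ is active and $S_m\ge1$. The decisive condition will be
$$
\liminf_{m\to\infty}\frac{S_m}{m}>0. \tag{5}
$$

Write $u_i=K_1x_i+w_i$. The deviation $d=x_i(t)-A_1^t\xi$ obeys $d(t+1)=A_1d(t)+Bw_i(t)$. To *steer* it from $d$ to $d'$ means to apply
$$
[w_i(t),\ldots,w_i(t+n-1)]^T=[A_1^{n-1}B,\ldots,A_1B,B]^{-1}(d'-A_1^nd). \tag{6}
$$
During these $n$ steps, the deviation is at most $C(\|d\|+\|d'\|)$.

---

**Algorithm 1**

**Initiation.** The initial states lie in a known cube $[-M,M)^n$. Choose integers $H\ge1$, $n_0\ge2n$ and $m_0$ such that
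$$
8\epsilon_{m_0}<\min_{1\le j\le n_0}\operatorname{dist}(j\alpha,0).
$$
Divide time into consecutive stages $m=m_0,m_0+1,\ldots$ of lengths $H2^m+2n_0$. Let $\Pi$ be a fixed Borel nearest-point map onto $\{\xi\in\mathbb R^n:|\ell\xi|\ge|c|\}$. Set $\hat x=-M[1,\ldots,1]^T$.

**Step 1: Reference and slots.** At the start of stage $m$, each agent sets $\xi_m=\Pi(\hat x)$. It finds the smallest $y_m\in[0,1)$ with $\operatorname{Re}(e^{2\pi\mathrm iy_m}\ell\xi_m)=c$. The *slots* are those times $t$ of the stage, other than its first and last $n_0$ times, for which
$$
\operatorname{dist}(t\alpha,y_m)\le4\epsilon_m .
$$

**Step 2: Controller.** In the first $n$ steps of the stage, each agent steers its deviation from $A_1^t\xi_m$ to zero. To send the bit $s$ in slot $t$, the sender steers its deviation to
$$
26(1-2s)|\ell\xi_m|\epsilon_m v
$$
during $[t-n,t]$, and back to zero during $[t,t+n]$. At all other times $w_i=0$.

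**Step 3: Communication protocol.** The following routine uses one slot per bit and continues across stages. For $l=1,2,\ldots$, each agent takes the $l$th binary digit of each coordinate of $(x_i(0)+M[1,\ldots,1]^T)/(2M)$. These digit vectors are summed along the spanning tree toward agent $1$, and the total is sent back along the tree. All agents then add $2M2^{-l}/N$ times the total to $\hat x$. Each value of $l$ takes
$$
C_0=2(N-1)n\lceil\log_2(N+1)\rceil
$$
slots.

---

**Remark 1.** The agents do not compute the continued fraction while running the algorithm. Up to constants, $S_m$ is the number of slots that can be guaranteed by time $2^m$ regardless of the phase. A polynomially small error at that time requires a number of bits proportional to $m$. Condition (5) compares these two quantities.

## IV. Main results

We first analyze Algorithm 1. We then prove bounds for arbitrary protocols, and finally show that (5) cannot be weakened.

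### A. Convergence of the algorithm

**Lemma 1.** Let $q=q_k$ and $\psi\in\mathbb R$.

i) As $t$ runs through $q$ consecutive integers, the number of points $t\alpha+\psi$ in a closed arc of length $l\le1$ lies between $lq-3$ and $lq+3$.

ii) If $0\le t\le\kappa q_{k+1}$, then $\operatorname{dist}(t\alpha,q^{-1}\mathbb Z)\le\kappa/q$.

*Proof.* See Appendix A. ∎

**Lemma 2.** In Algorithm 1, all agents have the same references and slots, and every bit is received correctly. If $m\ge m_0$ is active, stage $m$ contains at least $H2^m\epsilon_m$ slots.

*Proof.* See Appendix A. ∎

Define
$$
\mathcal X=\big\{(x_1(0),\ldots,x_N(0))\in[-M,M)^{nN}:\ |\ell\bar x(0)|\ge|c|\big\}.
$$

**Theorem 1.** Let Assumptions 1–3 hold, let $\rho(A_1)=1$, and let $e^{2\pi\mathrm i\alpha}$ be an eigenvalue of $A_1$ with $\alpha$ irrational. Suppose that the tolerance sequence satisfies (5) and that $H$ is sufficiently large. Then Algorithm 1 gives $\Delta(t)\le C\epsilon_m$ throughout stage $m$, uniformly on $\mathcal X$. In particular:

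i) for every irrational $\alpha$, a suitable tolerance sequence gives $\Delta(t)\to0$ uniformly on $\mathcal X$;

ii) for every rate function satisfying (5), the choice $\epsilon_m=\epsilon(2^m)$ gives $\Delta(t)\le C\epsilon(t)$ for all $t\geq1$, uniformly on $\mathcal X$.

*Proof.* By (5), $\sigma=\inf_{m\ge1}S_m/m$ is positive. Take $H\ge(n+1)C_0/\sigma$. By Lemma 2, at least $H(S_{m-1}-S_{m_0})$ slots precede stage $m>m_0$. Hence at least $(n+1)m-C$ digits have been processed when this stage begins.

Since $\bar x(0)$ belongs to the set onto which $\Pi$ projects,
$$
\|\xi_m-\bar x(0)\|\le2\|\hat x-\bar x(0)\|\le C2^{-(n+1)m}.
$$
Every time $t$ in stage $m$ satisfies $t\le C_12^m$ for a constant $C_1\geq1$. Since $\rho(A_1)=1$, we have $\|A_1^t\|\le C2^{nm}$ at these times. Therefore
$$
\|A_1^t(\xi_m-\bar x(0))\|+\|A_1^t(\xi_m-\xi_{m-1})\|\le C2^{-m}\le C\epsilon_m .
$$
The second term bounds the deviation at the start of the stage. The deviations used for sending bits are also at most $C\epsilon_m$. By (6), $\Delta(t)\le C\epsilon_m$. Enlarging $C$ covers stage $m_0$.

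For i), let $1/\epsilon_m$ be the largest denominator not exceeding $2^m$. Then every scale is active, so $S_m\ge m$.

For ii), Definition 2 gives $\epsilon(t)\ge\epsilon(C_12^m)\ge\epsilon_m/C_1$ in stage $m$. ∎

**Remark 2.** The scale of $\ell$ is free. Thus $\mathcal X$ can be made to contain any compact set of initial states on which $\ell\bar x(0)\ne0$.

### B. Limits on arbitrary protocols

An agent that is close to its neighbors can predict their bits, except when it is close to the threshold. The next lemma makes this precise.

Fix any $K_2$, any protocol and the state $x_1(0)$. For a function $\eta:\{0,1,\ldots\}\to(0,\infty]$, let $Z(\eta)$ be the set of $\xi\in\mathbb R^n$ with the following property: some choice of the other initial states gives $\bar x(0)=\xi$ and $\Delta(t)\le\eta(t)$ for all $t$. Put $k_2=\|K_2\|+1$ and
$$
\nu_T(\xi)=\big|\{0\le t<T:\ |K_2A_1^t\xi-c|\le3k_2\eta(t)\}\big| .
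$$

**Lemma 3.** For all $T$ and $L\geq0$, the set $\{\xi\in Z(\eta):\nu_T(\xi)\le L\}$ is a union of at most $2^{NL+1}$ sets, on each of which
$$
\|A_1^T(\xi-\xi')\|\le2\eta(T).
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** Let Assumptions 1–3 hold and let $\rho(A_1)\ge1$. For every $K_2$ and every protocol:

i) the initial states with $\Delta(t)=o(1/t)$ form a Lebesgue null set;

ii) if $\rho(A_1)>1$, or if all eigenvalues on the unit circle are roots of unity, the initial states with $\Delta(t)\to0$ form a Lebesgue null set.

Consequently, average consensus is attainable if and only if $\rho(A_1)=1$ and some eigenvalue of $A_1$ on the unit circle is not a root of unity.

*Proof.* Fix $x_1(0)$. The average is a surjective affine function of the other initial states. By Fubini's theorem, it suffices to show that the relevant averages $\xi$ form a null set in each ball $\mathcal B=\{\|\xi\|\le R\}$.

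For every row vector $\varphi$ and every $y>0$,
$$
\operatorname{vol}\{\xi\in\mathcal B:|\varphi\xi-c|\le y\}\le Cy, \tag{7}
$$
with $C$ independent of $\varphi$. This is clear for $y>|c|/2$. For smaller $y$, the set is empty unless $\|\varphi\|\ge|c|/(2R)$, and then it lies in a slab of width at most $4Ry/|c|$.

Write $\rho=\rho(A_1)$, and let $\ell_*$ be a left eigenvector for an eigenvalue $\lambda_*$ of modulus $\rho$. On each set in Lemma 3,
$$
|\ell_*(\xi-\xi')|\le C\eta(T)\rho^{-T}.
$$
Suppose that $\eta(t)=\infty$ for $t<T_0$, where $T_0\ge1$. Bound the volume of $\{\nu_T>T_0+L\}$ by (7) and Markov's inequality, and apply Lemma 3 to the rest. For the outer volume, this gives
$$
\operatorname{vol}^*(Z(\eta)\cap\mathcal B)\le\frac CL\sum_{t=T_0}^{T-1}\eta(t)+C\,2^{N(T_0+L)}\eta(T)\rho^{-T}. \tag{8}
$$

i) Take $\eta(t)=\gamma/t$ for $t\ge T_0$, and $L=(\log_2T)/(2N)$. Letting $T\to\infty$ in (8) gives the bound $C\gamma$, with $C$ independent of $T_0$ and $\gamma$. The sets $Z(\eta)$ increase with $T_0$, so their union obeys the same bound. This union contains every average reached with error $o(1/t)$. Now let $\gamma\to0$.

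ii) If $\rho>1$, repeat this argument with $\eta(t)=\gamma$ for $t\geq T_0$, and $L=T(\log_2\rho)/(2N)$.

Otherwise $\rho=1$. Let $p$ be a common order of the eigenvalues on the unit circle. For $t\equiv r\pmod p$, the Jordan decomposition gives
$$
K_2A_1^t\xi-c=Q_r(t)+o(1).
$$
Here $Q_r$ is a real polynomial whose coefficients are affine in $\xi$, and $Q_r\equiv-c$ when $\xi=0$. Thus, outside finitely many hyperplanes, no $Q_r$ is the zero polynomial. For such $\xi$, the left side is eventually bounded away from zero and has a constant sign on each residue class.

If also $\Delta(t)\to0$, all bit sequences are eventually periodic. There are only countably many such sequences. The bit sequences determine the trajectory of agent $1$, and hence the value
$$
\ell_*\xi=\lim_{t\to\infty}\lambda_*^{-t}\ell_*x_1(t).
$$
So $\xi$ lies in a countable union of proper affine subspaces.

The final assertion follows from ii), Theorem 1 i) and Remark 2. ∎

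**Remark 3.** With the compression (4), the amplitude condition in $\mathcal X$ is necessary up to a null set. Indeed, if $|\ell\bar x(0)|<|c|$ and $\Delta(t)\to0$, all bits are eventually constant, and the last argument applies.

### C. Characterization of the attainable rates

Inequality (8) averages over all phases and therefore does not detect the arithmetic of $\alpha$. To obtain the exact condition, we construct many phases whose samples approach the threshold unusually seldom.

**Assumption 4.** We have $\rho(A_1)=1$, and exactly two eigenvalues on the unit circle, $e^{\pm2\pi\mathrm i\alpha}$, are not roots of unity. Multiplicities are unrestricted.

For $\xi\in\mathbb R^n$, let $\zeta$ be its component in the generalized eigenspace of $e^{2\pi\mathrm i\alpha}$. Rotate this component by the phase $\psi$:
$$
\xi(\psi)=\xi+2\operatorname{Re}\big((e^{2\pi\mathrm i\psi}-1)\zeta\big).
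$$
Then $\ell\xi(\psi)=e^{2\pi\mathrm i\psi}\ell\xi$.

**Lemma 4.** Let Assumptions 2 and 4 hold, and let $K_2$ be arbitrary. For almost every $\xi$, there are a finite nonempty set $\Psi\subset\mathbb R/\mathbb Z$ and a constant $C$ such that, for all $\psi$ and all $t\ge1$,
$$
\operatorname{dist}(t\alpha+\psi,\Psi)\le C\big(|K_2A_1^t\xi(\psi)-c|+1/t\big).
$$

*Proof.* See Appendix B. ∎

**Lemma 5.** Let $\epsilon$ be a rate function, let $\Psi\subset\mathbb R/\mathbb Z$ be finite and nonempty, let $\gamma>0$, and let $J$ be an interval with $0<|J|\le1/2$. There are constants $C$ and $D$ with the following property. For each $m$, there is a finite union $J_m\subset J$ of nondegenerate intervals such that $|J_m|\ge2^{-CS_m}$ and, for all $\psi\in J_m$,
$$
\big|\{1\le t<2^m:\operatorname{dist}(t\alpha+\psi,\Psi)\le\gamma\epsilon(t)\}\big|\le CS_{m+D}.
$$

*Proof.* See Appendix C. ∎

**Theorem 3.** Under Assumptions 1–4, a rate function $\epsilon$ is attainable if and only if (5) holds for $\epsilon_m=\epsilon(2^m)$.

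*Proof.* Sufficiency follows from Theorem 1 ii) and Remark 2.

For necessity, suppose that some $K_2$ and some protocol give $\Delta(t)=O(\epsilon(t))$ on a nonempty open set $U$. Choose a point of $U$ whose average $\xi$ satisfies Lemma 4 and has $\ell\xi\ne0$. Adding $N(\xi(\psi)-\xi)$ to $x_2(0)$ gives an initial state with average $\xi(\psi)$ and the same $x_1(0)$. It lies in $U$ for all small $\psi$.

For a positive integer $a$, let $Y_a$ consist of those small $\psi$ for which $\Delta(t)\le a\epsilon(t)$ for all $t\ge1$. These sets cover an interval. By Baire's theorem, some $Y_a$ is dense in an interval $J$, which we may take to have length at most $1/2$.

Set $\eta(0)=\infty$ and $\eta(t)=a\epsilon(t)$ for $t\ge1$, and let $T=2^m$. Since $\epsilon(t)\ge1/t$, Lemma 4 shows that every time $t\ge1$ counted by $\nu_T(\xi(\psi))$ satisfies
$$
\operatorname{dist}(t\alpha+\psi,\Psi)\le\gamma\epsilon(t)
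$$
for a fixed $\gamma$. Lemma 5 therefore gives $\nu_T(\xi(\psi))\le CS_{m+D}$ on $J_m$.

For $\psi,\psi'\in J$,
$$
\|\ell\|\,\|A_1^T(\xi(\psi)-\xi(\psi'))\|\ge|\ell\xi|\,|e^{2\pi\mathrm i\psi}-e^{2\pi\mathrm i\psi'}|\ge4|\ell\xi|\,|\psi-\psi'| .
$$
Hence there is a constant $C_2$ such that phases more than $C_2\epsilon_m$ apart cannot belong to the same set in Lemma 3. Let $Y$ be a maximal subset of $Y_a\cap J_m$ whose points are more than $C_2\epsilon_m$ apart. Lemma 3 gives
$$
|Y|\le2^{CS_{m+D}}. \tag{9}
$$
Since $Y_a$ is dense in $J$, maximality gives $|J_m|\le2C_2\epsilon_m|Y|$. Also $\epsilon_m\le2^{-bm}$, so
$$
2^{-CS_m}\le 2C_2\,2^{-bm}\,2^{CS_{m+D}} .
$$
Thus $m\le CS_{m+D}$ for all $m$, which implies (5). ∎

**Corollary 1.** Under Assumptions 1–4:

i) the rate $1/t$ is attainable if and only if $\ln q_k=O(k)$, and hence it is attainable for almost every $\alpha$;

ii) for $0<\beta<1$, the rate $t^{-\beta}$ is attainable if and only if $\ln q_{k+1}=O(q_k^{1/\beta-1})$.

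*Proof.* i) Scale $j$ is active exactly when $[2^{j-1},2^j]$ contains a denominator, and it then contributes $1$ to $S_m$. By (1), such an interval contains $q_k$ for at most three indices $k$. Each $q_k$ lies in one or two such intervals. Thus $S_m$ is comparable to $|\{k:q_k\le2^m\}|$. This count is at least $m/C$ for all $m$ if and only if $\ln q_k=O(k)$.

ii) Let $q_k\le2^m<q_{k+1}$. Every active $j\le m$ satisfies
$$
2^j\le\min\{2^m,(2q_k)^{1/\beta}\},
$$
and the largest $j$ satisfying this inequality is active. Summing a geometric series shows that $S_m$ is comparable to $\min\{2^{m(1-\beta)},q_k^{1/\beta-1}\}$.

So (5) says that $m\le Cq_k^{1/\beta-1}$ whenever $q_k\le2^m<q_{k+1}$. The stated condition implies this. Conversely, if $q_{k+1}>2q_k$, taking the largest such $m$ gives the stated condition. If $q_{k+1}\le2q_k$, that condition is automatic. ∎

**Remark 4.** The criterion does not involve the graph, the number of agents, the input vector or the sizes of the Jordan blocks. These affect only the constants.

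## V. Consensus under Markovian switching communication networks

Now let the graph at time $t$ be $G_{\theta(t)}$. As in [1], each agent knows its current neighbor set, and a protocol may use the past and present neighbor sets. Assumption 3 is replaced by the following.

**Assumption 5.** The process $\theta(t)$ is a finite, irreducible and aperiodic Markov chain whose law does not depend on the initial states. The graphs are undirected, and their union is connected.

**Theorem 4.** Let Assumptions 1, 2 and 5 hold.

i) Let $A_1$ and the tolerance sequence be as in Theorem 1, and let $0<\delta<1$. There is a protocol such that, for each initial state in $\mathcal X$, the bound of Theorem 1 holds at all times with probability at least $1-\delta$.

ii) If $\rho(A_1)\geq1$, statements i) and ii) of Theorem 2 hold for every realization of the chain.

iii) Let Assumption 4 hold, and let $\epsilon$ be a rate function. Suppose that some $K_2$ and some protocol give $\Delta(t)=O(\epsilon(t))$ with positive probability for each initial state in a nonempty open set. Then (5) holds.

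*Proof.* i) Use a spanning tree of the union graph. By ergodicity, there are $\pi_0>0$ and $n_0\ge2n$ with the following property. Given the chain up to any time $t$, each tree edge is present at any given time $t'\ge t+n_0$ with probability at least $\pi_0$. Use this $n_0$ in Algorithm 1.

Modify Step 3 so that batch $k=0,1,\ldots$ processes the next $2^kh$ digits together. The batch consists of $2(N-1)$ transmissions, each of
$$
l_k=2^khn\lceil\log_2(N+1)\rceil
$$
bits. Allot $\lceil2l_k/\pi_0\rceil$ slots to each transmission. The sender repeats each bit until a slot in which the edge is present, an event that both endpoints observe. Bits that remain undelivered are read as zero.

For a given initial state, the slot times of a run without failed transmissions are deterministic. They are more than $n_0$ apart, and the first is at least $n_0$. The number of these slots in which a given transmission finds its edge present therefore dominates a binomial variable of mean at least $2l_k$. By the Chernoff bound, this number is less than $l_k$ with probability at most $e^{-l_k/4}$.

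Choose $h$ so large that $2(N-1)\sum_ke^{-l_k/4}\le\delta$. Outside an event of probability at most $\delta$, induction over the transmissions shows that none fails. After $L$ slots, at least $L/C-h$ digits have then been processed. The proof of Theorem 1 applies with a larger $H$.

ii) Lemma 3 and the null-set arguments are valid for any fixed sequence of graphs.

iii) In the proof of Theorem 3, define $Y_a$ by
$$
\mathbb P\{\Delta(t)\le a\epsilon(t)\text{ for all }t\ge1\}\ge1/a .
$$
These sets again cover an interval. Construct $Y$ as before. By averaging, some realization of the chain satisfies the error bound for at least $|Y|/a$ of the phases in $Y$. Lemma 3, applied to this realization, gives (9) with an additional factor $a$. The rest of the proof is unchanged. ∎

## VI. Examples

**Example 1.** The sampled aircraft model in [1] has open-loop eigenvalues $1,1,e^{-1},e^{-1}$ and threshold $c=-2$. By Theorem 2, average consensus is unattainable without noise for $K_1=0$. It is also unattainable for the stabilization term of [1], which leaves $1$ as the only pole on the unit circle.

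Now place the poles at $1$, $0$ and $e^{\pm2\pi\mathrm i\alpha}$ with $\alpha=(\sqrt5-1)/2$. The denominators are the Fibonacci numbers, so $\ln q_k=O(k)$. On $\mathcal X$, Algorithm 1 averages both the constant mode and the oscillating mode, with error $O(1/t)$. By Theorem 2, no protocol has error $o(1/t)$ on a set of positive measure.

**Example 2.** Let Assumptions 1–4 hold with
$$
\alpha=e-2=[0;1,2,1,1,4,1,1,6,\ldots].
$$
Since $\prod_{j\le k}a_j\le q_k\le\prod_{j\le k}(a_j+1)$, we have $\ln q_k=\frac k3\ln k+O(k)$. So the rate $1/t$ is unattainable. More precisely, a rate function is attainable if and only if, for some $C$ and all large $t$,
$$
\epsilon(t)\ge\frac{\ln\ln t}{C\,t\ln\ln\ln t}. \tag{10}
$$

To prove necessity, put $W_m=2^m\epsilon_m$, which is nondecreasing. A denominator $q$ activates the scales $j$ with $q\le2^j\le2qW_j$. At most $2+\log_2W_m$ of these satisfy $j\le m$. The number of denominators up to $2^m$ is asymptotic to a constant times $m/\ln m$. Hence
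$$
S_m\le C\frac m{\ln m}W_m(2+\log_2W_m).
$$
Condition (5) therefore forces $W_m\ge\ln m/(C\ln\ln m)$, which gives (10).

For sufficiency, take a rate function that equals a constant multiple of the right side of (10) for large $t$. Between $2^{m/4}$ and $2^{m/2}$ there are at least $m/(C\ln m)$ denominators $q_k$ with $a_{k+1}\ge k/2$. For large $m$ they satisfy $q_{k+1}>2q_kW_m$, so they activate disjoint sets of scales below $m$. Each set has at least $(\ln\ln m)/C$ elements, and each element contributes at least $\ln m/(C\ln\ln m)$ to $S_m$. Thus $S_m\ge m/C$.

**Example 3.** Let Assumptions 1–4 hold with $\alpha$ defined by $a_{k+1}=\lceil\exp(q_k^k)\rceil$. Average consensus is attainable by Theorem 1. By Corollary 1, no rate $t^{-\beta}$ is attainable.

## VII. Conclusion

With a linear compression and a common nonzero threshold, the agents' own motion can replace the communication noise in exact one-bit averaging. Apart from the trivial stable case, this is possible precisely when the closed-loop matrix has spectral radius one and contains an irrational rotation. The error cannot be $o(1/t)$ outside a null set. When there is a single irrational rotation, its continued fraction determines which rate functions are attainable.

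Two questions are left open. With several irrational rotations, Theorem 1 applies to each of them, but a compression that mixes them might be faster when none attains $1/t$ alone. Under Markovian switching, the algorithm succeeds with probability $1-\delta$, and it is not shown here that the same rates can be achieved with probability one.

## Appendix A. The proofs about the algorithm

### The proof of Lemma 1

By (1), for $0\le j<q$, the point $j\alpha$ is within $1/q$ of $jp_k/q$. The latter points form the full grid $q^{-1}\mathbb Z$ modulo one. Thus any $q$ consecutive points $t\alpha+\psi$ can be matched with the points of a translated grid, each within distance $1/q$. Enlarging or shrinking the arc by $1/q$ at both ends proves i).

Part ii) follows from $|t\alpha-tp_k/q|\le t/(qq_{k+1})$. ∎

### The proof of Lemma 2

Two distinct slots $t,t'$ of stage $m$ satisfy $\operatorname{dist}((t-t')\alpha,0)\le8\epsilon_m$. By the choice of $m_0$, they are more than $n_0$ apart. The excluded times at both ends of a stage give the same separation between stages. Hence the steering intervals do not overlap, and a sender knows all earlier messages when it begins to steer.

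Suppose that all bits before stage $m$ were received correctly. Then $\xi_m$, $y_m$ and the slots are common to all agents. In a slot, (4) gives
$$
|K_2A_1^t\xi_m-c|\le8\pi|\ell\xi_m|\epsilon_m<26|\ell\xi_m|\epsilon_m .
$$
Since $K_2v=1$, the sender's compressed state is below $c$ if $s=1$ and above $c$ if $s=0$. So (3) delivers $s$, and the first assertion follows by induction.

Let $m$ be active, with denominator $q$. By Lemma 1, any $q$ consecutive times include at least
$$
8\epsilon_mq-3\ge2\epsilon_mq
$$
times with $\operatorname{dist}(t\alpha,y_m)\le4\epsilon_m$. Since $q\le2^m$, the $H2^m$ eligible times contain at least $H2^m/(2q)$ disjoint blocks of length $q$. Multiplying the two bounds proves the second assertion. ∎

## Appendix B. The proofs about arbitrary protocols

### The proof of Lemma 3

For each $\xi$ in the set, choose one run with average $\xi$ and $\Delta\le\eta$. Call a time $t$ *open* if
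$$
|K_2x_1(t)-c|\le2k_2\eta(t).
$$
Every open time $t<T$ is counted by $\nu_T(\xi)$, so there are at most $L$ of them. At any other time,
$$
|K_2x_j(t)-K_2x_1(t)|\le2k_2\eta(t)<|K_2x_1(t)-c|,
$$
so every bit received by agent $1$ equals its own bit $s_1(t)$.

Concatenate, in a fixed order, the bits received by agent $1$ at the open times before $T$. This string has length at most $NL$, so there are fewer than $2^{NL+1}$ possible strings.

The string determines $x_1(T)$. Indeed, suppose that the history of agent $1$ has been reconstructed up to $x_1(t)$. This state tells whether $t$ is open. The bits received at time $t$ are then either read from the string or set equal to $s_1(t)$. The protocol now determines $x_1(t+1)$.

If $\xi$ and $\xi'$ give the same string, both $A_1^T\xi$ and $A_1^T\xi'$ are within $\eta(T)$ of the same point $x_1(T)$. ∎

### The proof of Lemma 4

Let $\chi$ be the component of $\xi$ belonging to the eigenvalues that are roots of unity. Let $p$ be a common order of these eigenvalues, with $p=1$ if there are none. For $t\equiv r\pmod p$, uniformly in $\psi$,
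$$
K_2A_1^t\xi(\psi)-c=\operatorname{Re}\big(e^{2\pi\mathrm i(t\alpha+\psi)}P(t)\big)+Q_r(t)+O(1/t). \tag{B1}
$$
The coefficients $P_d$ of the polynomial $P$ are complex linear in $\zeta$. The coefficients $Q_{r,d}$ of $Q_r$ are real affine in $\chi$, and $Q_{r,0}=-c\ne0$ at $\chi=0$.

For each $r$, let $d$ be the largest index for which $P_d$ or $Q_{r,d}$ is not identically zero as a function of $\xi$. The components $\zeta$ and $\chi$ vary independently, so $|P_d|^2-Q_{r,d}^2$ is a nonzero polynomial in $\xi$. Hence, for almost every $\xi$, we have $|P_d|\ne|Q_{r,d}|$ for all $r$.

For such $\xi$, the function
$$
f_r(y)=\operatorname{Re}(e^{2\pi\mathrm iy}P_d)+Q_{r,d}
$$
has either no zero or two simple zeros on the circle. Let $\Psi$ consist of $0$ and all these zeros. Then $\operatorname{dist}(y,\Psi)\le C|f_r(y)|$ for all $y$ and $r$. Dividing (B1) by $t^d$ gives
$$
|f_r(t\alpha+\psi)|\le|K_2A_1^t\xi(\psi)-c|+C/t,
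$$
and the lemma follows. ∎

## Appendix C. The proof of Lemma 5

**Step 1: Construction of $J_m$.** Put $\kappa=1/(10|\Psi|)$. Call $q_k$ *isolated* if
$$
q_k\ge1/|J|\qquad\text{and}\qquad q_{k+1}\ge q_k/\kappa .
$$
Start from $J$, and process the isolated denominators $q\le2^m$ in increasing order as follows.

Each current interval has length at least $1/q$. Cut at least half of it into pieces of length $1/q$. The interior of a piece contains at most $|\Psi|$ points of $\Psi+q^{-1}\mathbb Z$. It therefore contains a gap, free of such points, of length at least $1/(2|\Psi|q)=5\kappa/q$. From each piece, keep the central interval of length $\kappa/q$ of one such gap.

The next isolated denominator is at least $q/\kappa$, so the construction can continue. Let $J_m$ be the final set.

Each step retains at least the fraction $\kappa/2$ of the total length. The isolated denominators activate distinct scales $\lceil\log_2q\rceil\le m$, and each of these contributes at least $1$ to $S_m$. So there are at most $S_m$ steps, and
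$$
|J_m|\ge|J|(\kappa/2)^{S_m}\ge2^{-CS_m}.
$$

If $\psi\in J_m$ and $q_k\le2^m$ is isolated, then $\operatorname{dist}(\psi,\Psi+q_k^{-1}\mathbb Z)\ge2\kappa/q_k$. By Lemma 1 ii),
$$
\operatorname{dist}(t\alpha+\psi,\Psi)\ge\kappa/q_k\qquad\text{for }0\le t\le\kappa q_{k+1}. \tag{C1}
$$

**Step 2: Scales near an active scale.** Choose an integer $D\geq1$ with $2^{1-D}\le\kappa$ and $\gamma2^{-bD}\le\kappa$. Fix $\psi\in J_m$. For $0\le j<m$, put
$$
R_j=\big|\{2^j\le t<2^{j+1}:\operatorname{dist}(t\alpha+\psi,\Psi)\le\gamma\epsilon_j\}\big| .
$$
Since $\epsilon$ is nonincreasing, it suffices to bound $\sum_{j<m}R_j$.

Suppose that $|j-j'|\le D$ for an active scale $j'$, with denominator $q$. Lemma 1 i) gives
$$
R_j\le\Big(\frac{2^j}q+1\Big)|\Psi|(2\gamma\epsilon_jq+3).
$$
We have $2^j/q+1\le2^{D+1}2^{j'}/q$ and $3\le6\epsilon_{j'}q$. Definition 2 also gives $\epsilon_j\le2^D\epsilon_{j'}$. Thus $R_j\le C2^{j'}\epsilon_{j'}$.

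Each active $j'$ is used for at most $2D+1$ values of $j$. These scales therefore contribute at most $CS_{m+D}$ in total.

**Step 3: The remaining scales.** Suppose that no scale within distance $D$ of $j$ is active. Then $j>D$, because scale $0$ is active. Let $q_k\le2^j<q_{k+1}$. Both $\lceil\log_2q_k\rceil$ and $\lceil\log_2q_{k+1}\rceil$ are active, so
$$
q_k<2^{j-D},\qquad q_{k+1}>2^{j+D}.
$$
It follows that $q_{k+1}\ge q_k/\kappa$ and $2^{j+1}\le\kappa q_{k+1}$.

Since scale $j-D$ is inactive and $q_k<2^{j-D}$, we have $\epsilon_{j-D}<1/(2q_k)$. Hence
$$
\gamma\epsilon_j\le\gamma2^{-bD}\epsilon_{j-D}<\kappa/q_k .
$$
If $q_k\ge1/|J|$, then $q_k$ is isolated, and (C1) gives $R_j=0$. The case $q_k<1/|J|$ occurs for only finitely many $j$, independently of $m$ and $\psi$, and these contribute a constant.

Since $S_{m+D}\ge1$, Steps 2 and 3 give $\sum_{j<m}R_j\le CS_{m+D}$. ∎
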